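# How Long Can Every Job List Be? Nearly Tight Bounds for Known or Independent Call Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Holder's model of Navy personnel planning, a sailor chooses from a list of jobs while other jobs are saved for those who call later. We ask what list length can be promised to all $n$ sailors if each one chooses before the next one calls. The first break points of the parametric model give only the trivial guarantee, so we assume more: an optimal assignment survives when every sailor vetoes any $r$ jobs, where $1\le r\le n$. An example shows that the best possible length may still be at most $1+r(r+1)/n$. We prove that this example is nearly the worst. If the calling order is known, lists of length $\Omega(r^2/(n\ln(en/r)))$ can always be guaranteed. If the call times are independent with known distributions, the same holds with one more logarithmic factor and failure probability $\exp(-\Omega(r^2/n))$. For a known order, the worst-case factor lost by collecting choices one at a time therefore lies between $\lfloor\sqrt n\rfloor$ and $O(\sqrt{n\ln n})$.

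**Key words:** Assignment Problems, Job Lists, Local Resilience, Online Matching, Optimal Partition

## 1 Introduction

An assignment problem with many optimal solutions leaves room for the people being assigned to make choices. Holder [10] used this room to generate job lists for the United States Navy. A detailer answers the sailors' calls and must *hedge*, that is, keep jobs available for the sailors who have not yet called. The results of [10] measure the room for one list through the first break point of a parametric linear program and the surplus in Hall's condition. They do not say how much room is left after many sailors have chosen.

We study how far a guarantee of this kind can be extended when every sailor is to receive a list. Lists of length $r+1$ let each sailor avoid any $r$ jobs. They are therefore possible only if an assignment exists after every sailor has vetoed $r$ jobs. This is a one-sided form of the local resilience of Sudakov and Vu [16], and it describes exactly what could be promised if all preferences were collected first. We show that, in the worst case, it translates into lists of length about $r^2/n$. The bounds match up to a logarithmic factor when the calling order is known, and up to a squared logarithm when the call times are independent with known distributions. The positive results assume that one list is outstanding at a time. They establish the existence of a policy, and we make no claim about running time.

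Vetoes as worst-case guarantees are studied by Bogomolnaia, Holzman, and Moulin [3], and mechanisms built from successive menus are studied in [2, 13]. The closest operational model is that of Raman and Wiberg [15], who fix all menus in advance and maximize expected utility. We know of no earlier quantitative comparison between the veto condition and the list length that can be guaranteed to everyone.

The comparison requires more than standard online rounding. The veto condition supplies a fractional assignment whose entries are $O(1/r)$ and whose slacks are $\Omega(r/n)$. When a regular graph of degree $r$ is revealed online, Cohen and Wajc [6] show that the best rounding loses a fraction of about $1/\sqrt r$. A loss of that size exceeds the slack until $r$ reaches $n^{2/3}$. To get down to $\sqrt n$, we select the fractional assignment by a fixed point argument and round it before anyone calls.

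## 2 Notation and Preliminary Results

Let $G=(S,J,\mathcal A)$ be a bipartite graph with $n$ sailors in $S$ and with jobs in $J$, and write $N(\cdot)$ for neighborhoods. An *assignment* is an injective map $M:S\to J$ with $M(i)\in N(i)$ for every $i$. All our graphs have an assignment. The surplus of $G$ is

$$K(G)=\min\{|N(W)|-|W|:\emptyset\ne W\subseteq S\}.$$

The problem $AS$ of [10] has nonnegative scores $c_{ij}$, and it minimizes the total score while giving each sailor at least one job and each job at most one sailor. The pairs that occur in some optimal solution form the graph $G^*$, which is read from the optimal partition. If the requirement of sailor $i$ is raised from $1$ to $\theta$, the optimal value of the linear relaxation is a piecewise linear function of $\theta$. Its first break point that is at least $1$ is denoted by $\theta_i^1$. Theorem 5 of [10] states that $\theta^1_i\ge K(G^*)+1$.

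We use two established theorems.

**Theorem 1 (Kakutani [12])** *Let $\mathcal P$ be a nonempty compact convex subset of a Euclidean space. Suppose that $\Gamma(x)$ is a nonempty convex subset of $\mathcal P$ for each $x\in\mathcal P$, and that $\Gamma$ has a closed graph. Then $x\in\Gamma(x)$ for some $x$.*

Random variables are *negatively associated* if any two nondecreasing functions of disjoint subfamilies have nonpositive covariance.

**Theorem 2 (Heilmann and Lieb [8]; Borcea, Brändén, and Liggett [4])** *Draw an assignment $M$ with probability proportional to $w(M)=\prod_i w_{iM(i)}$, where $w\ge0$ and some assignment has positive weight. Then the indicators of the unused jobs are negatively associated. The same is true of the set obtained by retaining each unused job independently with probability $1/2$.*

To see how this form follows from the sources, recall that a polynomial is *stable* if it has no zero with all variables in the open upper half-plane. The generating polynomial of the unused jobs is proportional to $\prod_i(\sum_jw_{ij}\partial_j)\prod_jz_j$. It is stable because a nonzero derivative of a stable polynomial in a nonnegative direction is stable [5]. Retaining jobs with probability $1/2$ replaces $z_j$ by $(1+z_j)/2$, which preserves stability. A random set with a stable generating polynomial is negatively associated [4, Theorem 4.9].

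If $Z$ is a sum of independent or negatively associated variables with values in $[0,1]$, the Chernoff bounds [7] give

$$\Pr(Z\le\mu/2)\le e^{-\mu/8}\ \text{ if } \mathbb EZ\ge\mu,\qquad \Pr(Z\ge2\mu)\le e^{-\mu/3}\ \text{ if } \mathbb EZ\le\mu. \tag{1}$$

We also need a sequential version. Let $I_1,I_2,\dots$ be finitely many indicators adapted to a filtration, and let $p_k$ be the conditional mean of $I_k$ given the past. The running products of $2^{I_k}e^{-p_k}$ form a supermartingale, so

$$\Pr\Big(\sum I_k\ge2\mu\ \text{ and }\ \sum p_k\le\mu\Big)\le(e/4)^\mu\le e^{-\mu/3}. \tag{2}$$

## 3 A Job List Problem

The detailer knows $G$ and fixes a length $\ell$. Each sailor calls once. When sailor $i$ calls, the detailer offers $\ell$ untaken jobs from $N(i)$. The sailor takes one permanently, and the others are released before the next call. Both the list and the choice may depend on the earlier callers, lists, and choices. A policy *succeeds* if every sailor receives a list. We say that it succeeds with probability at least $p$ if this holds however the sailors choose.

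We consider two descriptions of the calls. In the first, the order $\pi$ is arbitrary but known in advance, and $L(G,\pi)$ is the largest $\ell$ for which some policy always succeeds. In the second, the order is determined by independent call times $T_i$ that are almost surely distinct. The detailer knows their distributions, which may differ from sailor to sailor. Constant times give a known order, and identical continuous distributions give a uniformly random order.

The *veto number* $R(G)$ is the largest $r$ such that, for all sets $V_i\subseteq J$ with $|V_i|\le r$, some assignment has $M(i)\notin V_i$ for every $i$. We have that

$$\max\{1,\,K(G)+2-n\}\ \le\ L(G,\pi)\ \le\ R(G)+1\ \le\ K(G)+1. \tag{3}$$

For the first inequality, a fixed assignment provides lists of length one. Moreover, every sailor has at least $K(G)+1$ neighbors, of which at most $n-1$ are taken. The second inequality holds because a sailor with $\ell$ choices can avoid any $\ell-1$ jobs. For the third, take $W$ attaining $K(G)$ and let everyone veto the same $K(G)+1$ jobs of $N(W)$.

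The scores do not appear in these definitions. The next result shows that it is enough to work with $G^*$ when the final assignment must be optimal. Its hypothesis is necessary for any policy that offers $r+1$ choices and always ends at an optimum.

**Lemma 1** *Let $r\ge1$, and suppose that the optimal value of $AS$ is unchanged whenever each sailor vetoes at most $r$ jobs. Then $R(G^*)\ge r$, and every assignment in $G^*$ is optimal.*

**Proof:** An optimal solution that avoids the vetoes lies in $G^*$ and contains an assignment, so $R(G^*)\ge r$. Let $(u,v)$ be optimal for the dual of the linear relaxation, which maximizes $\sum u_i-\sum v_j$ subject to $u_i-v_j\le c_{ij}$ and $u,v\ge0$. Since everyone may veto job $j$, some optimal solution leaves $j$ empty. Complementary slackness gives $v_j=0$ for every $j$, and then $c_{ij}=u_i$ on $G^*$. Each assignment in $G^*$ thus has the optimal value $\sum u_i$. ■

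Every graph $G$ with $K(G)\ge1$ arises as an optimal graph, apart from isolated jobs. Give its edges the score $1$, and give each sailor an additional private job with score $2$. Each edge of $G$ extends to an assignment by Hall's theorem, so $G^*=G$. The parametric problem has value $n-1+\theta$ exactly when its requirements can be met within $G$, and hence

$$\theta^1_i=1+\min\{|N(W)|-|W|: i\in W\subseteq S\}. \tag{4}$$

The break points in our examples refer to these scores. We first show that knowing all of them does not improve the trivial lower bound in (3).

**Theorem 3** *For all $n\ge2$ and $k\ge1$ there are a graph $G$ with $n$ sailors and an order $\pi$ such that $K(G)=k$, every $\theta^1_i$ equals $k+1$, and $L(G,\pi)=\max\{1,k+2-n\}$.*

**Proof:** Let $X$ consist of $k+1$ jobs that are open to everyone, and give each of the sailors $1,\dots,n-1$ one private job. For nonempty $W$, the difference $|N(W)|-|W|$ is $k$ if sailor $n$ is in $W$ and is $k+1$ otherwise. This gives the surplus and, by (4), the break points.

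Let the sailors call in the order $1,\dots,n$, and let $\ell\ge2$. Each of the first $n-1$ lists contains a job of $X$, and the sailor takes such a job. Success then requires $\ell\le k+2-n$. Equality follows from (3). ■

In particular, all first break points can equal $n$ although two choices cannot be promised. The veto number is more informative, but the next result limits what it can deliver.

**Theorem 4**

*(a) For all $1\le r\le n$ there are a graph $G$ with $n$ sailors and an order $\pi$ such that $R(G)=K(G)=r$, every $\theta_i^1$ equals $r+1$, and*
$$L(G,\pi)\le1+\frac{r(r+1)}n.$$

*(b) Let $n=(8m-1)r$ for positive integers $m$ and $r$. There is a graph with the same values of $R$, $K$, and $\theta_i^1$ for which the following holds. If the order is uniformly random and $\ell\ge3/2+96r^2/n$, every policy has success probability at most $e^{-m/576}$.*

**Proof:** Both graphs have $n+r$ jobs, which include $m$ disjoint groups of $g+r$ jobs. Each group has $g$ *specialists*, who are adjacent to exactly the jobs of that group. The other $n-mg$ sailors are *generalists*, who are adjacent to every job.

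Given $r$ vetoes per sailor, serve the specialists greedily and then the generalists. A specialist has at least $g$ acceptable jobs, of which at most $g-1$ are taken. A generalist has at least $n$, of which at most $n-1$ are taken. So $R(G)\ge r$. Since $|N(S)|\le n+r$, we obtain the stated parameters from (3) and (4).

For (a), take $g=1$ and $m=\lceil n/(r+1)\rceil$, so that $m(r+1)\le n+r$. Let the generalists call first. They leave $m+r$ jobs, and each group must still contain $\ell$ of these. Hence $\ell\le1+r/m\le1+r(r+1)/n$.

For (b), take $g=7r$, which leaves $(m-1)r$ generalists. Reveal the last $t=\lceil m/8\rceil$ callers in reverse order. Call one of them *redundant* if the caller is a generalist or belongs to a group that has already appeared. At each step, the generalists and the specialists of groups that have appeared number at most
$$(m-1)r+7r(t-1)\le\tfrac{15}8(m-1)r\le n/4.$$
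This count includes everyone already revealed, so the next caller is redundant with conditional probability at most $1/4$. By comparison with a binomial variable and Hoeffding's inequality [9], the probability of at least $t/3$ redundant callers is at most $e^{-t/72}\le e^{-m/576}$.

Otherwise more than $2t/3$ groups appear. When $t$ sailors remain there are $t+r$ untaken jobs, and each of these groups must contain $\ell$ of them. Success therefore requires
$$\ell<\frac32+\frac{3r}{2t}\le\frac32+\frac{12r}m\le\frac32+\frac{96r^2}n.$$
■

The obstruction in Theorem 4 is a shortage of spare jobs: only $r$ are left over, and about $n/r$ groups need a share. The next section shows that no graph is much worse.

## 4 A List Generation Technique

**Theorem 5** *Let $G$ have $n$ sailors, let $1\le r\le\min\{n,R(G)\}$, and set $\Lambda=\ln(en/r)$ and $c=10^{-8}$.*

*(a) For every known order $\pi$,*
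$$L(G,\pi)\ge\Big\lfloor \frac{c\,r^2}{n\Lambda}\Big\rfloor.$$

*(b) Suppose that the call times are independent, almost surely distinct, and have known distributions. If $1\le\ell\le cr^2/(n\Lambda^2)$, some policy with lists of length $\ell$ succeeds with probability at least $1-\exp(-cr^2/n)$.*

The constant has not been optimized. We first exchange lists for vetoes that are announced at the time of the call. We then draw a secret assignment whose entries are hard to predict, so that few vetoes hit it. The sailors whose vetoes do hit it are served from a reserve.

A *history* is a sequence of callers together with the jobs they received. In the *veto process*, each caller names at most $\ell-1$ jobs, as a function of the history. The detailer must then give the caller an untaken neighboring job that was not named, or stop. The detailer may use private random numbers that are independent of the order. Removing this randomness is a backward induction of the kind used in [1].

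**Lemma 2** *Suppose that a randomized rule for the veto process serves everyone with probability at least $p$, however the vetoes are chosen. Then some policy with lists of length $\ell$ succeeds with probability at least $p$.*

**Proof:** Set $v(\sigma)=1$ for each complete history $\sigma$. For an incomplete history $\sigma$ and a next caller $i$, consider the values of the extensions of $\sigma$ in which $i$ receives an untaken job of $N(i)$. Let $v(\sigma,i)$ be the $\ell$th largest of these values, or $0$ if there are fewer than $\ell$. Let $v(\sigma)$ be the mean of $v(\sigma,i)$ under the conditional distribution of the next caller. Failure and stopping have value $0$.

If the detailer always offers the $\ell$ jobs of largest value, the value along the play is a submartingale. This policy succeeds with probability at least $v(\emptyset)$.

In the veto process, let each caller name the $\ell-1$ available jobs of largest value, or all of them if there are fewer. The value is then a supermartingale under any rule, so $p\le v(\emptyset)$. ■

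We now fix the parameters. Both parts of Theorem 5 are immediate unless $r^2/n\ge10^8$, so we assume this. If a sailor has more than $n+r$ neighbors, we keep only $n+r$ of them. The veto number remains at least $r$, because such sailors can be served greedily after all the others. After isolated jobs are deleted, every sailor has at most $2n$ neighbors, and there are at most $2n^2$ edges and at most $2n^2$ jobs. Set

$$D=\lfloor r/3\rfloor,\qquad \varepsilon=\frac D{n+D},\qquad s=\varepsilon D,\qquad \lambda=1+\ln(1/\varepsilon).$$

Since $D\ge r/4$ and $n+D\le4n/3$, we have $\varepsilon\ge r/(6n)$. Also $s=\varepsilon^2(n+D)$. It follows that

$$s\ge\frac{r^2}{24n},\qquad\lambda\le3\Lambda,\qquad n\le se^{2\lambda}. \tag{5}$$

A *plan* is a vector $x$, zero outside $\mathcal A$, such that

$$\sum_jx_{ij}=1,\qquad0\le x_{ij}\le1/D,\qquad d_j:=1-\sum_ix_{ij}\ge\varepsilon$$

for all $i$ and $j$. The plans form a polytope $\mathcal P$, and each of them satisfies $x_{ij}/d_j\le1/s$.

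**Lemma 3** *For any sets $V_i$ of at most $D$ jobs, some plan has $x_{ij}=0$ whenever $j\in V_i$.*

**Proof:** Delete the vetoed edges. The remaining graph, with neighborhoods $N'$, has veto number at least $2D$. Form a network with capacity $1$ from the source to each sailor, $1/D$ on each remaining edge, and $1-\varepsilon$ from each job to the sink.

Consider a cut whose source side contains exactly the jobs in $X$, and let $W=\{i:|N'(i)\setminus X|<D\}$. Each sailor outside $W$ contributes at least $1$, so the capacity is at least $n-|W|+(1-\varepsilon)|X|$.

If $W$ is nonempty, let its members veto their neighbors outside $X$ and a common set of $\min\{D,|X|\}$ jobs in $X$. They can still be assigned, so $|X|\ge|W|+D$. Consequently
$$(1-\varepsilon)|X|\ge\frac{n(|W|+D)}{n+D}\ge|W|.$$
Every cut has capacity at least $n$, and a flow of value $n$ is the required plan. ■

Lemma 3 lets us exclude the worst edges of each sailor. The difficulty is that which edges are worst depends on the plan, so excluding some may create others. A fixed point resolves this.

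**Lemma 4** *For $(i,j)\in\mathcal A$, let $h_{ij}$ be a nonnegative continuous function on $\mathcal P$ such that $h_{ij}(x)=0$ whenever $x_{ij}=0$. There is a plan $x$ such that, for every sailor $i$, at least $D$ jobs attain $\max_{j\in N(i)}h_{ij}(x)$.*

**Proof:** Let $V_i(x)$ contain the jobs for which $h_{ij}(x)$ strictly exceeds the $D$th largest of the values at sailor $i$. Then $|V_i(x)|<D$. Let $\Gamma(x)$ be the set of plans that vanish on all pairs $(i,j)$ with $j\in V_i(x)$. This set is convex, and it is nonempty by Lemma 3.

If $j\in V_i(x)$, continuity gives $j\in V_i(x')$ for all $x'$ near $x$. Thus $\Gamma$ has a closed graph, and Theorem 1 provides $x\in\Gamma(x)$. A job in $V_i(x)$ would have both $h_{ij}(x)>0$ and $x_{ij}=0$, which is impossible. So every $V_i(x)$ is empty. ■

Given a plan and an order, write $k\succeq i$ if $k=i$ or if $k$ calls after $i$, and set

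$$y_{ij}=d_j+\sum_{k\succeq i}x_{kj},\qquad\rho_i=\max_j\frac{x_{ij}}{y_{ij}}.$$

The ratio $x_{ij}/y_{ij}$ is familiar from online rounding [6]. It is the chance that $i$ receives $j$, given that $j$ is still free. Lemma 7 will show that the vetoes of sailor $i$ typically hit the secret assignment with probability $O(\ell\rho_i)$. Such a sailor is sent to the reserve within a set $Q_i$ of $D$ neighbors, so we need to control the *load*

$$\beta(\pi)=\max_{j}\sum_{i:\,j\in Q_i}\rho_i.$$

**Lemma 5** *There are a plan and sets $Q_i\subseteq N(i)$ of size $D$, chosen using only $G$ and the distributions of the call times, with the following properties. If the order is known, then $\beta(\pi)\le\lambda$. For independent call times, $\beta(\pi)\le4\lambda^2$ except with probability at most $4n^2e^{-s/8}$.*

**Proof:** A finite measure $\omega$ on the line satisfies $\omega\{t:\omega[t,\infty)\le z\}\le z$. Hence every nonnegative nonincreasing function $\varphi$ satisfies

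$$\int\varphi\big(\omega[t,\infty)\big)\,d\omega(t)\le\int_0^{\omega(\mathbb R)}\varphi(z)\,dz. \tag{6}$$

Let $F_i(t)=\Pr(T_i\ge t)$, and define
$$\bar y_j(t)=d_j+\sum_kx_{kj}F_k(t),\qquad h_{ij}(x)=x_{ij}\,\mathbb E\big[1/\bar y_j(T_i)\big].$$
We have $\varepsilon\le\bar y_j\le1$, so Lemma 4 applies. Fix the resulting plan, let $a_i=\max_jh_{ij}(x)$, and let $Q_i$ consist of $D$ jobs attaining this maximum.

For a job $j$, apply (6) to the sum of the distributions of the $T_i$ with weights $x_{ij}$. This gives

$$\sum_{i:\,j\in Q_i}a_i\le\sum_ih_{ij}(x)\le\int_0^{1-d_j}\frac{dz}{d_j+z}\le\lambda. \tag{7}$$

If the times are constant, then $\bar y_j(T_i)=y_{ij}$ and $a_i=\rho_i$. This proves the first claim.

In general, $\bar y_j$ is nonincreasing, so $h_{ij}(x)\ge x_{ij}F_i(t)/\bar y_j(t)$ for every $t$. Also $h_{ij}(x)\ge x_{ij}\ge\varepsilon x_{ij}/\bar y_j(t)$. Therefore
$$\frac{x_{ij}}{\bar y_j(T_i)}\le U_i:=\min\Big\{\frac1s,\ \frac{a_i}{\max\{\varepsilon,F_i(T_i)\}}\Big\}.$$
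The $U_i$ are independent, and (6) gives $\mathbb EU_i\le a_i\lambda$. By (7), the sum of the $U_i$ with $j\in Q_i$ has mean at most $\lambda^2$. Applying (1) to the variables $sU_i$ shows that this sum exceeds $2\lambda^2$ with probability at most $e^{-s/3}$.

Given $T_i=t$, the variable $Dy_{ij}$ is a sum of independent variables in $[0,1]$, once its constant part is split into pieces of size at most $1$. Its mean is at least $D\bar y_j(t)\ge s$. By (1), we have $y_{ij}\ge\bar y_j(T_i)/2$ except with probability at most $e^{-s/8}$.

There are at most $2n^2$ jobs and $2n^2$ edges. Outside the exceptional events we have $\rho_i\le2U_i$ for all $i$, and so $\beta(\pi)\le4\lambda^2$. ■

We round the plan with its maximum entropy distribution. The product form of such distributions is classical; see Rabinovich, Sinclair, and Wigderson [14] and Kahn and Kayll [11]. We also need to know the size of the weights.

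**Lemma 6** *For every plan $x$ there are weights $w_{ij}\ge0$ such that the assignment drawn with probability proportional to $w(M)$ satisfies $\Pr(M(i)=j)=x_{ij}$, and*

$$\Big(1-\frac1s\Big)\frac{x_{ij}}{d_j}\le w_{ij}\le\frac{x_{ij}}{d_j}\le\frac1s. \tag{8}$$

**Proof:** Set $w_{ij}=0$ off the support of $x$. In the assignment polytope of the support, $x$ satisfies every inequality constraint strictly. It is therefore a convex combination of all assignments of the support with positive coefficients. Entropy has infinite slope at zero, so the distribution of maximum entropy with marginals $x$ is also positive on all of them. Its Lagrange conditions give the product form.

Fix $i$, and draw an assignment of $S\setminus\{i\}$ with the same weights. Let $\xi_j$ indicate that $j$ is unused, let $q_j=\mathbb E\xi_j$, and let $\kappa_{jj'}=-\mathrm{Cov}(\xi_j,\xi_{j'})$. Theorem 2 gives $\kappa_{jj'}\ge0$ for $j\ne j'$. Since $\sum_j\xi_j$ is constant,
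$$\sum_{j'\ne j}\kappa_{jj'}=q_j(1-q_j).$$

Scaling the weights at a sailor changes none of these distributions. We may therefore arrange, for all $i$ at once, that $\sum_jw_{ij}q_j=1$. Adding sailor $i$ to the assignment then gives $x_{ij}=w_{ij}q_j$ and
$$d_j=\sum_{j'\ne j}w_{ij'}\,\mathbb E[\xi_j\xi_{j'}]=q_j(1-w_{ij}q_j)-\sum_{j'\ne j}w_{ij'}\kappa_{jj'}.$$
Thus $d_j\le q_j$, which proves the upper bound in (8) for every $j$. Substituting that bound into the last display yields
$$d_j\ge q_j-\frac{q_j^2}s-\frac{q_j(1-q_j)}s=q_j\Big(1-\frac1s\Big).$$
This is the lower bound in (8). ■

The following rule for the veto process uses the plan and sets of Lemma 5, the weights of Lemma 6, and $b=\lfloor s/4\rfloor$.

**Algorithm 1**

**Step 1:** Privately draw $M$ with probability proportional to $w(M)$. Use independent fair coins to divide its unused jobs into a *reserve* $H$ and an *idle set* $H'$.

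**Step 2:** If $|Q_i\cap H|<b$ for some $i$, stop. Otherwise let $H_i$ be the first $b$ jobs of $Q_i\cap H$ in a fixed ordering of $J$.

**Step 3:** When sailor $i$ calls and vetoes $V_i$, give the sailor $M(i)$ if $M(i)\notin V_i$.

**Step 4:** If $M(i)\in V_i$, the sailor is *diverted*. Stop if $H_i\setminus V_i$ has fewer than $b/2$ untaken jobs. Otherwise give the sailor one of them uniformly at random.

No job is given twice, because $H$ is disjoint from the image of $M$. The idle jobs are never given out. Their purpose is to keep $M$ uncertain even after the reserve and many entries of $M$ have been seen.

**Lemma 7** *Fix an order $\pi$ with $2240\,\ell\max\{1,\beta(\pi)\}\le s$. However the vetoes are chosen, Algorithm 1 stops with probability at most $8n^2e^{-s/480}$.*

**Proof:** Number the sailors in calling order, and set $V_i=\emptyset$ for calls after a stop. The hypothesis gives $b\ge s/5$, $\ell\le b/4$, and $14\ell\beta(\pi)\le b/32$.

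Each job $j$ lies in $H$ with probability $d_j/2$, so $\mathbb E|Q_i\cap H|\ge s/2$. By Theorem 2 and (1), Step 2 stops with probability at most $ne^{-s/16}$.

*The next entry of $M$ is hard to predict.* Let $\mathcal F_i$ be generated by $H$, by $M(1),\dots,M(i-1)$, and by the independent random numbers supplied to Step 4 at earlier calls. The set $V_i$ is determined by $\mathcal F_i$. Given $\mathcal F_i$, the distribution of $M$ is proportional to $w$ on the assignments that avoid $H$ and have the given first $i-1$ entries.

Put $Z_k=\sum_{j\in H'}w_{kj}$. By (8), its terms are at most $1/s$, its mean lies in $[2/5,1/2]$, and it never exceeds $1/\varepsilon$. Let $\mathcal B$ be the event that some $Z_k$ is outside $[1/5,1]$. Theorem 2 and (1) give $\Pr(\mathcal B)\le2ne^{-s/20}$. The variables $\eta_i=\Pr(\mathcal B\mid\mathcal F_i)$ form a nonnegative martingale. By Doob's maximal inequality,

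$$\eta_i\le\frac1{2n}\quad\text{for all }i \tag{9}$$

except with probability at most $4n^2e^{-s/20}$. Notice that $1/(2n)\le\varepsilon$, and that $1/(2n)\le\max_jx_{ij}\le\rho_i$.

Fix $i$ and $j$, and let $\gamma=\Pr(j\in H'\mid\mathcal F_i)$. For every $k\ge i$ we have

$$\mathbb E\big[\mathbf 1_{\{M(k)=j\}}Z_k\mid\mathcal F_i\big]=w_{kj}\gamma. \tag{10}$$

Both sides vanish if $w_{kj}=0$. Otherwise, take an assignment with $M(k)=j$ together with an idle job $j'$ satisfying $w_{kj'}>0$, and move sailor $k$ to $j'$. Among assignments of positive conditional probability, this is a bijection from such pairs onto the assignments $M'$ in which $j$ is idle. It satisfies $w(M)w_{kj'}=w(M')w_{kj}$, and summing gives (10).

At most one sailor has $M(k)=j$, so
$$\sum_{k\ge i}\mathbf 1_{\{M(k)=j\}}Z_k\le\mathbf 1_{\{j\notin H'\}}+\mathbf 1_{\mathcal B}/\varepsilon.$$
Suppose that $\eta_i\le1/(2n)$. Summing (10) over $k\ge i$ and using (8), we find that
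$$\frac45\cdot\frac{\gamma\,y_{ij}}{d_j}\le\gamma\Big(1+\sum_{k\ge i}w_{kj}\Big)\le1+\frac{\eta_i}\varepsilon\le2.$$
Hence $w_{ij}\gamma\le\frac52\rho_i$. Since $Z_i\ge1/5$ outside $\mathcal B$, the case $k=i$ of (10) now gives
$$\Pr(M(i)=j\mid\mathcal F_i)\le\eta_i+5w_{ij}\gamma\le14\rho_i.$$

*Few sailors are diverted toward any job.* When (9) holds, sailor $i$ is diverted with conditional probability at most $14\ell\rho_i$. For a fixed job $j$, these probabilities sum to at most $b/32$ over the sailors with $j\in Q_i$. By (2), except on a further event of probability at most $2n^2e^{-b/96}$,

$$\text{each job belongs to }Q_i\text{ for fewer than }b/16\text{ diverted sailors }i. \tag{11}$$

*The reserve lasts.* Now condition on all of $M$ and $H$, and fix a sailor $k$. Given the past, a diverted sailor $i$ receives a job in $H_k$ with probability at most $2|H_i\cap H_k|/b$. When (11) holds, these probabilities sum to at most
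$$\frac2b\cdot|H_k|\cdot\frac b{16}=\frac b8.$$
By (2), except on a further event of probability at most $ne^{-b/24}$, fewer than $b/4$ jobs are ever taken from any $H_k$. A sailor vetoes fewer than $b/4$ jobs, so Step 4 then never stops.

The four exceptional probabilities sum to at most $8n^2e^{-s/480}$. ■

**Proof of Theorem 5:** In part (a), let $\ell=\lfloor cr^2/(n\Lambda)\rfloor$, which we may assume is positive. From (5) we have $s\ge10^5\ell\lambda$ in part (a) and $s\ge10^5\ell\lambda^2$ in part (b).

By Lemma 5, the hypothesis of Lemma 7 always holds in part (a). In part (b) it holds except with probability at most $4n^2e^{-s/8}$. Algorithm 1 does not consult the future calls, so we may condition on the order and apply Lemma 7. Using (5) and $s\ge10^5\lambda\ge10^5$, the probability of stopping is at most
$$12n^2e^{-s/480}\le12s^2e^{4\lambda-s/480}\le e^{-s/1000}\le e^{-cr^2/n}.$$

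Lemma 2 now proves part (b). For a known order, every value in the proof of Lemma 2 is $0$ or $1$. The initial value is positive, so it equals $1$ and the policy always succeeds. ■

Theorems 4 and 5 together measure the cost of hedging against choices that have not yet been made.

**Corollary 1** *For $n\ge4$, the supremum of $(R(G)+1)/L(G,\pi)$ over all graphs with $n$ sailors and all known orders is at least $\lfloor\sqrt n\rfloor$ and is $O(\sqrt{n\ln n})$.*

**Proof:** Theorem 4(a) with $r=\lfloor\sqrt n\rfloor-1$ has $L=1$, which gives the lower bound.

For the upper bound, write $R=R(G)$. If $R\le\sqrt{n\ln n}$, use $L\ge1$. If $\sqrt{n\ln n}<R\le n$, Theorem 5(a) and $L\ge1$ give $L\ge cR^2/(2n\ln(en))$. If $n<R\le2n$, take $r=n$ to obtain $L\ge cn/2$. If $R>2n$, then (3) gives $L\ge R+2-n\ge(R+1)/2$. ■

## 5 Conclusions

First break points describe the room available for one list, and Theorem 3 shows that they give only the trivial guarantee for a full sequence of lists. The veto number does give a guarantee. For $r\le n$ and a known calling order, tolerating $r$ vetoes per sailor yields lists of length $r^2/n$ in the worst case, up to a factor $O(\ln(en/r))$. For independent call times with known distributions, the corresponding statement holds with high probability and a squared logarithm. Under the hypothesis of Lemma 1, every successful run on $G^*$ ends in an optimal assignment.

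We have not determined whether the logarithms are needed or whether the policies can be computed efficiently. Theorem 5 also does not cover an adversarial order that is hidden from the detailer, or lists that stay outstanding during later calls, as they may in [10]. The limits in Theorems 3 and 4(a) apply to those harder settings, and we leave matching guarantees there open.
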